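# How Many Channels Does It Take to Remove Starvation in CSMA Wireless Networks?

Claude

*Autonomous unpublished manuscript*

*Abstract*

**According to the back-of-the-envelope (BoE) method of Liew, Kai, Leung and Wong, a link in a CSMA network starves unless it belongs to a maximum independent set of the contention graph. One remedy they suggest is to move starved links to other frequency channels. This paper determines how far that remedy can go, for static channel assignments on arbitrary contention graphs. The worst-case number of channels needed by $L$ links was known to lie between order $\log L$ and $2\sqrt L$. We show that it is $L^{1/3}$ up to logarithmic factors. For all large $L$, we construct a network in which BoE starves a quarter of the links under every assignment to $L^{1/3}/\log^3L$ channels. We also prove that $O((L\log L)^{1/3})$ channels always suffice. We then turn from BoE to the ideal CSMA network that it approximates, with countdown overhead $0<c\le1$. There, $O(\log^2L\cdot\log(L/c))$ channels give every link at least the throughput it would have if all $L$ links sensed each other on one channel. For $c\ge2^{-L^{1/3}}$, our construction shows that this is optimal up to powers of $\log L$.**

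*Keywords*: **CSMA; starvation; channel assignment; maximum independent set; 1-extendable graph.**

## 1. INTRODUCTION

The subject of this paper is the number of frequency channels needed to keep all links of a carrier-sense multiple-access (CSMA) network out of starvation. The BoE method of Liew *et al.* [1] makes the question combinatorial. BoE lists the maximum independent sets (MIS) of the contention graph, and takes the normalized throughput of a link to be the fraction of them that contain it. A link that lies in no MIS gets nothing. Section 5 of [1] proposes using BoE to find such links, which can then be given other channels.

A small example shows that it matters how this is done. Take six links in groups of sizes 1, 2 and 3, and let two links sense each other exactly when they are in different groups. The only MIS is the largest group. If we move the other three links to a second channel, the lone link starves there, and we end up with three channels. Yet two are enough. Put the lone link on one channel together with one link of the largest group. The other channel then carries two groups of size 2, and BoE gives every link throughput $1/2$.

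Graphs in which every vertex lies in an MIS are called **1-extendable**. Bergé *et al.* [3] studied their recognition, with CSMA as the motivation. Busson, Marin and Watrigant [4] then defined the *1-extendable chromatic number*, which is the least number of channels under which BoE starves no link. They proved that it is at most $2\sqrt L$ for $L$ links, and gave graphs for which it is of order $\log L$. They also proved a logarithmic upper bound for cographs. To our knowledge, these are the best previous bounds. Work on multi-channel CSMA such as [5] treats a different problem, in which links change channels over time.

We show that neither general bound has the right order. **The worst case is $L^{1/3}$, up to logarithmic factors.**

BoE is the limit of the ideal CSMA network of [1] as the countdown overhead $c$ goes to zero. It is natural to ask how small $c$ must be before so many channels are really needed. We show that for $2^{-L^{1/3}}\le c\le1$, the worst-case cost of guaranteeing throughput $1/(L+c)$ is $\log(2/c)$ channels, up to powers of $\log L$. So at any fixed $c\le 1$, planning by BoE can demand polynomially many channels where polylogarithmically many meet this guarantee.

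Several of our tools are borrowed. Placing random multipartite graphs on overlapping blocks is a technique from the study of vertex Folkman numbers [6, 7]. Our counting of independent sets follows Kleitman and Winston [8]. Our sampling step adapts arguments of Clarkson [9] and of Littlestone and Warmuth [10]. What is new is the multi-scale arrangement of the blocks, and the proof that a graph without large 1-extendable induced subgraphs satisfies the hypotheses of the counting and sampling arguments.

Section 2 states the model and the results. Section 3 builds the hard network, with the probability estimates left to appendix A. Section 4 proves the upper bounds and can be read independently of section 3. Section 5 discusses implications and what remains open.

## 2. CHANNEL ASSIGNMENT AND MAIN RESULTS

The contention graph $G$ has one vertex per link, and adjacent links sense each other. A **channel assignment** is a partition of the links. Links on different channels do not interact. For a set $S$ of links, $\alpha(S)$ is the size of an MIS of the subgraph induced by $S$. We write $N[v]$ for $v$ together with its neighbors, and $\log$ for the logarithm to base 2.

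Let $c\in(0,1]$ be the ratio of mean countdown time to mean transmission time, common to all links. If $S$ is the set of links on a channel, the product form of the ideal CSMA network [1, 2] gives $v\in S$ the normalized throughput

$$Th_v(S)=\frac1{Z(S)}\sum_{I\ni v}c^{-|I|},\qquad Z(S)=\sum_Ic^{-|I|}. \tag{1}$$

The sums run over independent subsets of $S$. We take (1) as the definition of throughput. Its limit as $c\to0$ is the BoE value.

**Definition of Starvation-Free Set:** A set $S$ is *starvation-free* if each of its links lies in an MIS of $S$. We write $\kappa(G)$ for the least number of starvation-free sets that partition $G$, and $\kappa(L)$ for its maximum over graphs with $L$ links.

**Definition of Fair Set:** In a network of $L$ links with overhead $c$, a set $S$ is *fair* if $Th_v(S)\ge1/(L+c)$ for all $v\in S$. We write $\kappa_c(L)$ for the worst-case number of fair sets needed to partition $L$ links.

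By (1), the benchmark $1/(L+c)$ is what each link receives when all $L$ links share one channel and sense each other.

**Theorem 1:** Let $L$ be sufficiently large and let $\ell=L^{1/3}/\log^3L$. There is a contention graph with $L$ links such that, under every assignment to $k\le\ell$ channels, at least $L/4$ links have both of the following properties:

(a) they lie in no MIS of their channel;

(b) their throughput is at most $L^{-\ell}$ whenever $c\le L^{-48k}$.

**Theorem 2:** Every contention graph $G$ with $L$ links has a starvation-free set of size at least $L^{2/3}/(32\ln^{1/3}(L+1))$. Moreover,

$$\kappa(G)\le96\,\big(L\ln(L+1)\big)^{1/3}.$$

**Theorem 3:** For $L\ge2$ and $0<c\le1$,

$$\kappa_c(L)\le1+14\,\ln^2L\cdot\ln\frac{e(L+c)}c .$$

**Corollary 1:** For sufficiently large $L$,

$$\frac{L^{1/3}}{\log^3L}\le\kappa(L)\le96\,\big(L\ln(L+1)\big)^{1/3}.$$

If in addition $2^{-L^{1/3}}\le c\le1$, then

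$$\frac{\log(1/c)}{\log^3L}\le\kappa_c(L)=O\Big(\log^2L\cdot\log\frac Lc\Big).$$

**Proof:** The first line is Theorem 1(a) together with Theorem 2. For the second, let $1\le k\le\log(1/c)/\log^3L$. Then $k\le\ell$, and $c\le L^{-48k}$ for large $L$. Since $L^{-\ell}<1/(L+c)$, Theorem 1(b) shows that $k$ channels are not enough. The upper bound is Theorem 3. □

## 3. A NETWORK THAT NEEDS MANY CHANNELS

In the six-link example, we saved a channel by splitting a group so that its pieces tied with smaller groups. A hard network must resist such splitting. Every sizable set of its strong links must still beat the weaker links.

Let $r$ be a large integer, and put

$$t=2^r,\qquad M=t^2r^9,\qquad n=tM.$$

We will construct a graph $G_r$ with $n$ links. They are divided into **tiers** numbered $t,t+1,\dots,2t-1$, each with $M$ links. The graph has the following two properties.

**Proposition 1:** A link in tier $j$ belongs to no independent set of size greater than $j$.

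**Proposition 2:** For every tier $j$, any $3M$ links in tiers above $j$ contain an independent set of size $j+1$.

**Comment:** Suppose $S$ is starvation-free and its lowest tier is $j$. Proposition 1 gives $\alpha(S)\le j$, so by Proposition 2 fewer than $3M$ links of $S$ lie above tier $j$. Hence $|S|<4M=4n^{2/3}r^3$. The first bound of Theorem 2 is therefore also tight up to logarithmic factors.

### 3.1 From the Two Propositions to Theorem 1

**Proof of Theorem 1:** Take the largest $r$ for which $n=8^rr^9\le L$. For large $r$, increasing $r$ by one multiplies $n$ by at most 27, so $tr^3>L^{1/3}/3$. Also $r\le(\log L)/3$. Together these give $t>9\ell$.

Let the network consist of $\lfloor L/n\rfloor$ disjoint copies of $G_r$, with isolated links added to reach $L$. The copies hold more than $L/2$ links. Both (1) and membership in an MIS can be evaluated within each copy separately. It is therefore enough to show that half of the links of one copy satisfy (a) and (b).

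Put $g=\lfloor t/(8k)\rfloor$, so that $g\ge1$ and $g\ge t/(16k)$. Let $S$ be the set of links of the copy that use a given channel. Call $v\in S$ *high* if its tier exceeds $\alpha(S)-g$.

Let $j^*=\max\{\alpha(S),t\}$, which is less than $2t$ by Proposition 1. By Proposition 2, fewer than $3M$ links of $S$ lie above tier $j^*$. The other high links occupy at most $g$ tiers. Summing over channels, the number of high links is at most

$$k(g+3)M\le4kgM\le n/2 .$$

Now suppose $v\in S$ is not high. By Proposition 1, every independent set containing $v$ has at most $\alpha(S)-g$ links. This proves (a). There are at most $n^{2t}$ such sets, and $Z(S)\ge c^{-\alpha(S)}$. For $c\le L^{-48k}$, (1) therefore gives

$$Th_v(S)\le n^{2t}c^{\,g}\le L^{2t}L^{-3t}\le L^{-\ell}.$$

This proves (b). □

### 3.2 Construction

Put

$$T=M/r=t^2r^8,\qquad p=\frac1{t\,r^{13/2}}.$$

For each of the $r$ lengths $\Delta=1,2,4,\dots,t/2$, cut the sequence of tiers into consecutive intervals of length $\Delta$. We call these intervals **windows**.

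**Random Construction of $G_r$**

1. For each window $W$ of length $\Delta$, create $T/\Delta$ **teams**. Each of them has $\min W$ **roles**, where $\min W$ is the lowest tier number in $W$.
2. Each link whose tier is in $W$ joins each team of $W$ with probability $p$. On joining, it picks one of the team's roles uniformly. All these choices are independent.
3. Two links are **partners** if they belong to a common team. They are **rivals** if they have the same role in some common team.
4. Two links are non-adjacent in $G_r$ if and only if they are partners and not rivals.

A team supplies independent sets with at most one link per role. Short windows separate nearby tiers, and long windows separate distant ones. A long window can afford to lose up to $\Delta-1$ roles, so it needs fewer teams. This saving keeps the teams from interfering with each other.

**Lemma 1:** For all sufficiently large $r$, some outcome of the construction has the following properties.

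(i) If a link is not in a team, it has fewer than $t/(2r)$ partners in that team.

(ii) If a link is in a team $\tau$, at most $r$ members of $\tau$ are its rivals through teams other than $\tau$.

(iii) Among any $t$ links that are pairwise partners, more than $t/(2r)$ belong to a single team.

(iv) Let $W$ be a window of length $\Delta$, and let $Q$ be any set of $T$ links with tiers in $W$. Then $W$ has a team in which all but at most $\Delta-1$ roles are each held by at least $2r$ links of $Q$.

The proof is in appendix A. From now on, $G_r$ denotes such an outcome.

### 3.3 Proofs of the Two Propositions

**Proof of Proposition 1:** Let $I$ be an independent set containing a link of tier $j$. Since $j\ge t$, we may assume $|I|\ge t$. The links of $I$ are pairwise partners, so by (iii) some team $\tau$ contains more than $t/(2r)$ of them. A link of $I$ outside $\tau$ would violate (i). Hence $I\subseteq\tau$.

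No two links of $I$ are rivals, so their roles in $\tau$ are distinct. If $W$ is the window of $\tau$, then $j\in W$, and $|I|\le\min W\le j$. □

For the second proposition we use Haxell's theorem [11]: *if a graph has maximum degree at most $d\ge1$, and its vertices are partitioned into classes of size at least $2d$, then it has an independent set with one vertex in each class.*

**Proof of Proposition 2:** For each tier $i>j$ there is a unique power of two $\Delta$ with

$$2\Delta-1\le i-j\le4\Delta-2 .$$

Since $i-j\le t-1$, we have $\Delta\le t/2$. Associate with $i$ the window $W$ of length $\Delta$ that contains it. Then

$$\min W\ge i-\Delta+1\ge j+\Delta. \tag{2}$$

The tiers with a given $\Delta$ lie among $2\Delta$ consecutive integers, so they use at most three windows. Thus at most $3r$ windows are used in all. One of them, say $W$ of length $\Delta$, contains a set $Q$ of $3M/(3r)=T$ of the given links.

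Take the team $\tau$ provided by (iv). By (2), at least $\min W-\Delta+1\ge j+1$ of its roles are each held by at least $2r$ links of $Q$. Use these sets of links as classes, and join two links in different classes if they are rivals. By (ii), the resulting graph has maximum degree at most $r$.

Haxell's theorem gives one link per class, no two of them rivals. All of these links are partners through $\tau$, so they are independent in $G_r$. □

## 4. UPPER BOUNDS FOR ALL NETWORKS

In subsections 4.1 to 4.3, $G$ is any graph with $n\ge1$ links, and $m$ is the largest size of a starvation-free set in $G$. We aim to show that $n$ cannot be much larger than $m^{3/2}$.

**Definition of Core:** The *core* of a set $S$ is the union of all MIS of $S$.

*Observation 1*: The core of $S$ has the same MIS as $S$. It is therefore starvation-free and has at most $m$ links.

Deleting the core of a nonempty set lowers $\alpha$. Repeating this gives

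$$|S|\le m\,\alpha(S). \tag{3}$$

Since independent sets are starvation-free, we also have $\alpha(S)\le m$. These two facts give only $n\le m^2$, which corresponds to the square-root bound of [4]. To do better, we show that $\alpha$ can be halved much more cheaply than by deleting one core after another.

### 4.1 Small Cores Imply Few Independent Sets

**Pre-lemma 2:** Every nonempty set $U$ contains a link $v$ with

$$|N[v]\cap U|\ge\frac{|U|^2}{4m\,\alpha(U)}.$$

**Proof:** Let $d=\max_{v\in U}|N[v]\cap U|$. Consider $S\subseteq U$ with $|S|\ge|U|/2$, and let $K$ be its core. Then

$$\sum_{v\in S}|N[v]\cap K|=\sum_{u\in K}|N[u]\cap S|\le md .$$

So some $v\in S$ has $|N[v]\cap K|\le2md/|U|$. Every MIS of $S$ lies in $K$, and it meets $N[v]$ because otherwise $v$ could be added to it. Deleting $N[v]\cap K$ therefore lowers $\alpha(S)$.

Start with $S=U$, and repeat this deletion as long as $|S|\ge|U|/2$. There are at most $\alpha(U)$ rounds, and together they delete more than $|U|/2$ links. Hence $\alpha(U)\cdot2md/|U|\ge|U|/2$. □

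**Lemma 2:** Let $\alpha(S)=a\ge1$. For every integer $b\ge1$, the number of independent subsets of $S$ of size $b$ is at most $(161\,ma/b^2)^b$.

**Proof:** We encode such a set $I$ by the procedure of [8]. Start with $U=S$. In each step, pick the link $v\in U$ that maximizes $|N[v]\cap U|$, breaking ties by a fixed order. If $v\notin I$, delete $v$ from $U$. If $v\in I$, record the current value of $|U|$ and delete $N[v]$ from $U$.

A link of $I$ stays in $U$ until it is picked, so we record $b$ positive integers $u_1>\dots>u_b$. They determine $I$, because they tell us at which steps the picked link belongs to $I$.

Put $w=4ma$. By (3), $u_1\le w/4$. By Pre-lemma 2, $u_{j+1}\le u_j(1-u_j/w)$, which implies $w/u_{j+1}\ge w/u_j+1$. Consequently $u_j\le w/j$, and

$$\sum_{j=1}^b\sqrt{u_j}\le2\sqrt{wb}.$$

With $\beta=\sqrt{b/w}$, every recorded sequence thus satisfies $\exp(2b-\beta\sum_j\sqrt{u_j})\ge1$. Summing this expression over all $b$-element sets of positive integers bounds the number of sequences by

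$$\frac{e^{2b}}{b!}\Big(\sum_{u\ge1}e^{-\beta\sqrt u}\Big)^b\le\frac{e^{2b}}{b!}\Big(\frac2{\beta^2}\Big)^b\le\Big(\frac{2e^3w}{b^2}\Big)^b .$$

Here we used $\int_0^\infty e^{-\beta\sqrt u}\,du=2/\beta^2$ and $b!\ge(b/e)^b$. Finally, $8e^3<161$. □

### 4.2 Halving the Independence Number

By Lemma 2, a sparse random subset of $S$ has a much smaller independence number than $S$. The next proof enlarges this subset until only few links are left out, while keeping the independence number small. This is possible because a single small core accounts for every link that cannot be added.

**Lemma 3:** Let $\alpha(S)=a\ge1$. There is a set $S'\subseteq S$ with $\alpha(S')<a/2$ and

$$|S\setminus S'|\le x:=\frac{4000\,m^2\ln(n+1)}a .$$

**Proof:** Put $b=\lceil a/2\rceil$ and $q=a/(2000m)<1$. Let $R$ contain each link of $S$ independently with probability $q$. By Lemma 2,

$$\Pr[\alpha(R)\ge b]\le\Big(\frac{161\,maq}{b^2}\Big)^b\le0.322^{\,b}<\frac13 .$$

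For $K\subseteq S$, define

$$X(K)=\{v\in S:\ \alpha(K\cup\{v\})>\alpha(K)\}.$$

Call $K$ *bad* if $|K|\le m$, $|X(K)|>x$, and $X(K)\cap R=\emptyset$. There are at most $(n+1)^m$ sets of size at most $m$. So a bad set exists with probability at most

$$(n+1)^me^{-qx}=(n+1)^{-m}\le1/2 .$$

We can therefore fix $R$ such that $\alpha(R)<b$ and no set is bad.

Let $S'$ be maximal under inclusion subject to $R\subseteq S'\subseteq S$ and $\alpha(S')<b$. Then $\alpha(S')\le b-1<a/2$. Let $K$ be the core of $S'$, so that $|K|\le m$ and $\alpha(K)=\alpha(S')$. We claim that $X(K)=S\setminus S'$.

- If $v\in S'$, then $\alpha(K\cup\{v\})\le\alpha(S')=\alpha(K)$. So $v\notin X(K)$.
- If $v\in S\setminus S'$, then $\alpha(S'\cup\{v\})>\alpha(S')$ by maximality. So $v$ can be added to some MIS of $S'$. That MIS lies in $K$, and hence $v\in X(K)$.

In particular, $X(K)$ is disjoint from $R$. Since $K$ is not bad, $|S\setminus S'|=|X(K)|\le x$. □

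### 4.3 The Number of Channels under BoE

**Proof of Theorem 2:** Put $\Lambda=\ln(n+1)$ and $a_0=\sqrt{8000\,m\Lambda}$. Starting from all $n$ links, apply Lemma 3 as long as the independence number exceeds $a_0$.

The values of $a$ to which the lemma is applied all exceed $a_0$, and each is less than half of the one before. Their reciprocals therefore sum to less than $2/a_0$. By (3), at most $ma_0$ links remain at the end. Hence

$$n\le\frac{8000\,m^2\Lambda}{a_0}+ma_0=2m\sqrt{8000\,m\Lambda}.$$

Thus $n^2\le32000\,m^3\Lambda$, and $m\ge n^{2/3}/(32\Lambda^{1/3})$. This is the first assertion.

For the second, repeatedly give a new channel to a largest starvation-free set among the unassigned links. If $n$ links are unassigned and the chosen set has size $m$, then by concavity

$$n^{1/3}-(n-m)^{1/3}\ge\frac m{3n^{2/3}}\ge\frac1{96\ln^{1/3}(L+1)}.$$

The cube root of the number of unassigned links starts at $L^{1/3}$. So there are at most $96(L\ln(L+1))^{1/3}$ rounds. □

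### 4.4 Positive Countdown Overhead

For $c>0$, the role of $\alpha(S)$ is played by $f(S)=\ln Z(S)$. Unlike $\alpha$, this quantity decreases with every deletion, because (1) gives

$$Z(S\setminus\{v\})=\big(1-Th_v(S)\big)\,Z(S). \tag{4}$$

Fix $L\ge2$ and $0<c\le1$, and put $\Gamma=\ln(e(L+c)/c)$. A single link is fair, since its throughput is $1/(1+c)$.

**Lemma 4:** Let $S$ be nonempty, and suppose every fair subset of $S$ has at most $m$ links. Then some $v\in S$ has

$$Th_v(S)\ge\frac{f(S)}{7m\Gamma}.$$

**Proof:** Delete links of current throughput less than $1/(L+c)$, one at a time, until a fair set $S'$ remains. This set is nonempty, so there are at most $L-1$ deletions. By (4),

$$Z(S')\ge(1-1/L)^{L-1}Z(S)\ge Z(S)/e .$$

Since $f(S')\ge\ln2$, it follows that $f(S)\le f(S')+1\le2.45\,f(S')$.

Let $I$ be a random independent subset of $S'$, with probabilities $c^{-|I|}/Z(S')$. Write $x_v=\Pr[v\in I]=Th_v(S')$. The entropy of $I$, in nats, satisfies

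$$f(S')=H(I)+\ln(1/c)\sum_{v\in S'}x_v .$$

By subadditivity of entropy, $H(I)\le\sum_vx_v\ln(e/x_v)$. Fairness gives $1/x_v\le L+c$. Therefore

$$f(S')\le\Gamma\sum_{v\in S'}x_v\le m\Gamma\max_vx_v .$$

Every independent subset of $S'$ is also one of $S$, so $Th_v(S)\ge x_vZ(S')/Z(S)\ge x_v/e$. The lemma follows because $2.45e<7$. □

**Proof of Theorem 3:** Let $U$ be a set of $n\ge2$ links whose largest fair subset has size $m$. By (4), deleting the link given by Lemma 4 multiplies $f$ by at most $e^{-1/(7m\Gamma)}$.

Starting from $U$, do this until one link is left. At the start $f\le n\ln(1+1/c)$, and at the end $f=\ln(1+1/c)$. Hence $n-1\le7m\Gamma\ln n$, which gives

$$m\ge\frac n{14\,\Gamma\ln L}.$$

This bound also holds for $n=1$.

Now repeatedly give a new channel to a largest fair set of unassigned links. After $k$ rounds, at most $L\exp(-k/(14\Gamma\ln L))$ links are unassigned. This is less than one as soon as $k>14\Gamma\ln^2L$. □

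## 5. IMPLICATIONS AND LIMITATIONS

*Which links to move* – The most direct use of BoE is to move all starved links to a fresh channel and repeat. Extend the example of section 1 to groups of sizes $1,2,\dots,s$. This procedure then uses $s\approx\sqrt{2L}$ channels. By Theorem 2, its worst case is polynomially worse than necessary. A good assignment may have to move links that are not starved.

*Dependence on the independence number* – For cographs, $\kappa(G)\le\log\alpha(G)+1$ [4]. In general, removing cores one after another gives $\kappa(G)\le\alpha(G)$. Our graph has $\alpha(G_r)<2t$ and $\kappa(G_r)>t/4$, so this simple bound is tight up to a constant factor.

*BoE as a planning tool* – For the small networks tested in [1], BoE is accurate at the 802.11b value $c=0.186$. For large networks, Theorems 1 and 3 set a limit on its use. At the same $c$, the network of Theorem 1 has a fair assignment with $O(\log^3L)$ channels. Under that assignment, BoE declares a quarter of the links starved.

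*Geometry* – Our lower bounds concern arbitrary contention graphs. They do not apply when sensing is determined by a single distance threshold in the plane. In that case, the classical seven-coloring of a hexagonal tiling, with cells of diameter just below the threshold, makes each channel a disjoint union of cliques. Such a set is starvation-free.

*Open points* – The constants in our proofs are large, and the results describe growth rates rather than networks of practical size. The upper bounds do not come with efficient algorithms. The exact power of $\log L$ in $\kappa(L)$ remains open. Finally, Theorem 2 gives each link a positive BoE throughput but does not guarantee the level $1/(L+c)$. We have therefore not determined $\kappa_c(L)$ for $c$ far below $2^{-L^{1/3}}$.

## 6. CONCLUSIONS

Removing BoE starvation by static channel assignment takes $L^{1/3}$ channels in the worst case, up to logarithmic factors. The lower bound comes from a tiered network whose independent sets survive heavy deletion. The upper bound comes from showing that small cores allow the independence number to be halved cheaply. In the underlying ideal CSMA network, polynomially many channels are needed for the throughput $1/(L+c)$ only when $c$ is exponentially small in a power of $L$.

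## APPENDIX A: PROOF OF LEMMA 1

We show that (i) to (iv) hold together with probability tending to one as $r\to\infty$. We use two standard Chernoff bounds [12]. If $Y$ is a sum of independent $[0,1]$-valued variables with $E[Y]\le\mu$, then

$$\Pr[Y\ge y]\le(e\mu/y)^y\qquad\text{for }y\ge\mu. \tag{A1}$$

If $Y$ is binomial, then

$$\Pr\big[Y\le E[Y]/2\big]\le e^{-E[Y]/8}. \tag{A2}$$

For large $r$ we have $n\le e^{3r}$. There are fewer than $2t$ windows and at most $2tT\le n$ teams. Each team has between $t$ and $2t$ roles. We will also use

$$Tp=t\,r^{3/2},\qquad Mp=t\,r^{5/2}.$$

By the length of a team we mean the length of its window.

**Sizes of Teams and Roles**

The number of teams of length $\Delta$ that a link joins has mean $tr^{3/2}/\Delta\ge2r^{3/2}$. The number of links holding a given role in a team of length $\Delta$ has mean at most $\Delta Mp/t=\Delta r^{5/2}$. Let $\mathcal E$ be the event that, for every $\Delta$,

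- each link joins at most $3tr^{3/2}/\Delta$ teams of length $\Delta$, and
- each role in each team of length $\Delta$ is held by at most $3\Delta r^{5/2}$ links.

By (A1), each of these $e^{O(r)}$ conditions fails with probability at most $(e/3)^{r^{3/2}}$. Hence $\Pr[\mathcal E]\to1$.

Summing over the $r$ lengths, we see that on $\mathcal E$ every link has at most

$$6tr^{3/2}\ \text{teams},\qquad18t^2r^5\ \text{partners},\qquad9tr^5\ \text{rivals}. \tag{A3}$$

**Properties (i) and (ii)**

Fix a link $v$ and a team $\tau$, and condition on the choices for all other teams. This determines the set $P$ of partners of $v$ through other teams, and the set $P'$ of its rivals through other teams. We may assume $|P|\le18t^2r^5$ and $|P'|\le9tr^5$, since otherwise $\mathcal E$ fails.

Links join $\tau$ independently, each with probability at most $p$. So $|P\cap\tau|$ has mean at most $18tr^{-3/2}$, and $|P'\cap\tau|$ has mean at most $9r^{-3/2}$. By (A1),

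$$\Pr\Big[|P\cap\tau|\ge\frac t{2r}\Big]\le\Big(\frac{36e}{\sqrt r}\Big)^{t/(2r)},\qquad\Pr\big[|P'\cap\tau|\ge r\big]\le\Big(\frac{9e}{r^{5/2}}\Big)^r.$$

Both bounds are $o(e^{-6r})$, and there are at most $n^2\le e^{6r}$ pairs $(v,\tau)$. If $v\notin\tau$, all partners of $v$ are in $P$. Thus (i) and (ii) hold with probability tending to one.

**Property (iii)**

Put $h=t/(2r)$. Fix a set of $t$ links, split it into halves $A$ and $B$, and condition on all choices made by the links of $A$. Suppose that $\mathcal E$ holds and this set violates (iii). Then each team contains at most $h$ links of $A$, and by (A3) each link of $A$ is in at most $6tr^{3/2}$ teams. These two conditions depend only on the choices made by $A$, so we may assume that they hold.

For $v\in B$, put

$$Y_v=\sum_{\tau\ni v}\frac{|\tau\cap A|}h .$$

This is a sum of independent $[0,1]$-valued variables, and

$$E[Y_v]\le\frac{p\,|A|\cdot6tr^{3/2}}h=6r^{-4}.$$

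If $v$ is a partner of every link in $A$, then $Y_v\ge|A|/h=r$. By (A1), this has probability at most $(6er^{-5})^r$.

Under our conditioning, the variables $Y_v$ for $v\in B$ are independent. There are at most $n^t\le e^{3rt}$ choices of the set. So the probability that $\mathcal E$ holds and (iii) fails is at most

$$e^{3rt}\,(6er^{-5})^{rt/2}\to0 .$$

**Property (iv)**

Fix $W$, $Q$, a team of $W$, and $\Delta$ of its roles. The number of links of $Q$ holding one of these roles is binomial, with mean at least

$$\frac{Tp\,\Delta}{2t}=\frac{\Delta r^{3/2}}2 .$$

If each of these roles is held by fewer than $2r$ links of $Q$, this number is less than $2r\Delta$, which is at most half the mean for large $r$. By (A2), that has probability at most $e^{-\Delta r^{3/2}/16}$.

There are at most $(2t)^\Delta$ choices of the roles. So for large $r$, the team fails the requirement in (iv) with probability at most $e^{-\Delta r^{3/2}/32}$. The $T/\Delta$ teams of $W$ are independent, and all of them fail with probability at most $e^{-Tr^{3/2}/32}$. A union bound over $W$ and $Q$ gives

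$$2t\,e^{3rT}\,e^{-Tr^{3/2}/32}\to0 .$$

This completes the proof of Lemma 1. □
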